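# The Hausdorff Rank Distance between Linear Matrix Functions with One or Two Terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known rank equalities decide whether the domain of a one-term linear matrix function (LMF) lies in that of a two-term LMF. We ask how far an inclusion can fail: what is the largest rank of the correction needed to move a value of one function into the domain of the other? For a one-term and a two-term complex LMF we give closed formulas in both directions, and hence the Hausdorff distance in the rank metric. One formula involves rounding down a half, and this rounding cannot be removed. For two two-term LMFs the distance is given by integer programs of fixed size. We also prove a min-max formula for nested LMFs with any number of terms, and compare approximate inclusion with exact inclusion in an enlarged domain.

**Keywords:** *linear matrix function; rank metric; Hausdorff distance; minimal rank; König's theorem.*

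**Mathematics Subject Classification (2020):** 15A03, 15A24, 15A83, 05D15.

## 1 Introduction

Throughout, $\mathbb C^{l\times n}$ is the space of complex $l\times n$ matrices, and $r(A)$, $\mathcal R(A)$ and $\ker A$ are the rank, range and kernel of $A$. A linear matrix function with $k$ terms is an expression
$$A+B_1X_1C_1+\dots+B_kX_kC_k,$$
where $A\in\mathbb C^{l\times n}$, $B_i\in\mathbb C^{l\times p_i}$, $C_i\in\mathbb C^{q_i\times n}$ are fixed and the $X_i$ vary independently. As in [5], the set of its values is called its *domain*.

Tian [12] characterized the intersection and inclusion of two one-term domains, and Tian and Yuan [13] treated further pairs. Guerarra, Allihoum and Kumar [5] considered
$$S_1=\{A_1+B_1X_1C_1\},\qquad S_2=\{A_2+B_2X_2C_2+B_3X_3C_3\}, \tag{1}$$
and gave rank conditions for $S_1\cap S_2\ne\varnothing$ and for $S_1\subseteq S_2$.

Extremal ranks have been studied alongside these relations. Woerdeman [14, 15] found the minimal rank of triangular and banded partial matrices. Cohen, Johnson, Rodman and Woerdeman [1] found the maximal rank of a partial matrix, and Lovász [6] that of a space spanned by rank-one matrices. Tian [10, 11] found both extremal ranks of a two-term LMF. In each of these results, all variables are maximized or all are minimized.

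We ask for the size of the failure when an inclusion between the domains (1) does not hold. For domains $S,S'$ put
$$d(Y,S)=\min_{Z\in S}r(Y-Z),\qquad h(S',S)=\max_{Y\in S'}d(Y,S).$$
Then $S'\subseteq S$ means $h(S',S)=0$, and the Hausdorff distance is the larger of $h(S',S)$ and $h(S,S')$. With $A=A_1-A_2$,
$$h(S_1,S_2)=\max_{X_1}\min_{X_2,X_3}r\Big(A+\sum_{i=1}^3B_iX_iC_i\Big),\qquad h(S_2,S_1)=\max_{X_2,X_3}\min_{X_1}r\Big(A+\sum_{i=1}^3B_iX_iC_i\Big).$$
The maximum need not occur at a generic point. For example, $\min_y r\begin{bmatrix}x&1\\1&y\end{bmatrix}$ is $1$ for $x\ne0$ and $2$ for $x=0$. We know of no earlier formula for either quantity.

Theorems 7 and 8 give both in closed form, with no assumption on the coefficients. The inclusion problem of [5] is the case where the first vanishes. Tian's two-term formulas are the case $B_1=0$, $C_1=0$.

Section 2 collects the tools. Section 3 treats nested domains, then domains with at most two terms, and finally the passage from approximate to exact inclusion. Section 4 concludes.

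## 2 Preliminaries

A *flag* is an increasing sequence of subspaces, with repetitions allowed. A basis is *adapted* to a flag if every member is spanned by basis vectors. The first lemma is a standard form of the Bruhat decomposition.

**Lemma 1** *Any two flags of a finite-dimensional space have a common adapted basis.*

The next is the deficiency form of Rado's theorem.

**Lemma 2** [8] *Choose $n_s$ vectors from each of the subspaces $T_1,\dots,T_k$ of a complex vector space. The largest possible dimension of their span is*
$$\min_{\Theta\subseteq\{1,\dots,k\}}\Big(\dim\sum_{s\in\Theta}T_s+\sum_{s\notin\Theta}n_s\Big).$$

The maximum is attained on a nonempty Zariski open set. A generic choice therefore attains it simultaneously for the images under finitely many linear maps.

**Lemma 3** [7, 16] *Every flag of $V=V_2\oplus V_3$ has an adapted basis consisting of vectors of $V_2$, vectors of $V_3$, and pairs $x_2+x_3,\ x_2$. In each pair, $x_i\in V_i$, and $x_2+x_3$ enters the flag strictly before $x_2$.*

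For subspaces $U\subseteq\mathbb C^l$ and $K\subseteq\mathbb C^n$ put $T(U,K)=\{Z:ZK\subseteq U\}$. A *chain* is a sequence of pairs $(U_t,K_t)$ leading from $(0,0)$ to $(\mathbb C^l,\mathbb C^n)$. Each step is labelled as a $U$-step, which keeps $K$ and may enlarge $U$, or as a $K$-step, which does the reverse. The space of the chain is
$$\mathcal N=\bigcap_tT(U_t,K_t),$$
and its translates are called *nested domains*. In adapted bases, $\mathcal N$ consists of the matrices supported on a staircase.

In particular, suppose that $\mathcal R(B_1)\subseteq\dots\subseteq\mathcal R(B_k)$ and $\ker C_1\subseteq\dots\subseteq\ker C_k$. Then the domain of $\sum B_iX_iC_i$ is the space of the chain
$$(0,0),\ (0,\ker C_1),\ (\mathcal R(B_1),\ker C_1),\ (\mathcal R(B_1),\ker C_2),\ \dots,\ (\mathcal R(B_k),\mathbb C^n),\ (\mathbb C^l,\mathbb C^n). \tag{2}$$
The space of every chain arises in this way, and every one-term domain is nested.

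The *growth* of a quantity over a set of steps is the sum of its increments at those steps. Part (c) below is Woerdeman's formula [14].

**Lemma 4** *Let $\mathcal N$ be the space of a chain $(U_t,K_t)$.*

*(a) For all $U,K$, we have $\mathcal N+T(U,K)=\bigcap_tT(U_t+U,K_t\cap K)$.*

*(b) For a flag $(R_t)$ in $\mathbb C^l$, the least dimension of a subspace $U$ with $R_t\subseteq U+U_t$ for all $t$ is*
$$\sum_t\dim\frac{R_{t-1}\cap U_t}{R_{t-1}\cap U_{t-1}}.$$

*(c) The distance $d(Y,\mathcal N)$ is the growth of $\dim\{z\in K_t:Yz\in U_t\}$ over the $U$-steps.*

**Proof.** (a) Take bases adapted to $(U_t)$ and $U$, and to $(K_t)$ and $K$. Both sides are spanned by the same matrix units.

(b) If $U$ is admissible, then $R_{t-1}\cap U_t\subseteq(U\cap U_t)+U_{t-1}$. So the $t$-th summand is at most the increment of $\dim(U\cap U_t)$, and the sum is at most $\dim U$. For equality, take a basis adapted to both flags. Let $U$ be spanned by the basis vectors lying in $(R_{t-1}\cap U_t)\setminus U_{t-1}$ for some $t$.

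(c) The distance is the least $\dim U$ with $Y\in\mathcal N+T(U,\mathbb C^n)$. Apply (a), and then (b) with $R_t=YK_t$. $\square$

## 3 Distance between Linear Matrix Functions

### 3.1 Nested domains

Let $\mathcal N$ and $\mathcal N'$ be the spaces of two chains. After a translation, two nested domains have the form $S=\mathcal N$ and $S'=A+\mathcal N'$.

A *shuffle* $\sigma$ interleaves the steps of the two chains, keeping the order within each. It gives quadruples $(U_t,K_t,U'_t,K'_t)$, with one entry changing at a time. Let $\mathcal N_\sigma$ be the space of the chain $(U_t+U'_t,\,K_t\cap K'_t)$, and put
$$\varrho_t=r\begin{bmatrix}A&B\\C&0\end{bmatrix},\qquad\text{where }\ \mathcal R(B)=U_t+U'_t,\quad \ker C=K_t\cap K'_t.$$
Define
$$c(\sigma)=l+\sum_{U\text{-steps and }K'\text{-steps}}(\varrho_{t-1}-\varrho_t). \tag{3}$$

**Theorem 5** *For any two chains and any $A$,*

*(a) $h(A+\mathcal N',\mathcal N)=\min_\sigma c(\sigma)$;*

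*(b) $d(A,\mathcal N+\mathcal N')=\max_\sigma d(A,\mathcal N_\sigma)$.*

**Proof.** The two chains give two flags of $\mathbb C^l\oplus\mathbb C^n$, with members
$$G=U\oplus K,\qquad G'=\{(Az+u,z):u\in U',\ z\in K'\}.$$
Along a shuffle,
$$\dim(G\cap G')=\dim(U\cap U')+\dim\{z\in K\cap K':Az\in U+U'\}=n+\dim U+\dim U'-\varrho. \tag{4}$$
For $x\neq0$, let $a(x)$ and $b(x)$ be the numbers of the steps at which $x$ enters the first and the second flag.

Fix a set $P$ of steps of the first chain. Call a step *counted* if it belongs to $P$ or is a $K'$-step. Let $c_P(\sigma)$ be the growth of $\dim(G\cap G')$ over the counted steps. For the graph $\Gamma_Y=\{(Yz,z)\}$, let $g_P(Y)$ be the growth of $\dim(\Gamma_Y\cap G)$ over $P$. We claim that
$$\max_{Y\in S'}g_P(Y)=\min_\sigma c_P(\sigma). \tag{5}$$

Let $Y\in S'$, and take a basis of $\Gamma_Y$ adapted to the two induced flags. Since $\Gamma_Y\cap G'\cong K'$, each basis vector enters the second flag at a $K'$-step. Exactly $g_P(Y)$ of them enter the first flag at a step of $P$. Each of these enters $\Gamma_Y\cap G\cap G'$ at the later of its two steps, which is counted. The increments of $\dim(\Gamma_Y\cap G\cap G')$ are at most those of $\dim(G\cap G')$, so $g_P(Y)\le c_P(\sigma)$.

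Conversely, take a basis of the whole space adapted to both flags. Form a bipartite graph as follows. The left vertices are the basis vectors $x$ for which $b(x)$ is a $K'$-step. The right vertices are the basis vectors $y$ with $a(y)\in P$. A vector may occur on both sides. Join $x$ to $y$ if $a(y)\ge a(x)$ and $b(y)\le b(x)$. By König's theorem, there are a matching $x\mapsto\bar x$ and a vertex cover of the same size $m$.

For each left vertex put $\tilde x=x+\varepsilon\bar x$ if $x$ is matched, and $\tilde x=x$ otherwise. Then $\tilde x\in G'_{b(x)}$, and $\tilde x\in G_{a(\bar x)}$ if $x$ is matched. For generic $\varepsilon$ two properties hold.

- For every $b$, the vectors $\tilde x$ with $b(x)\le b$ project to a basis of $K'_b$, because this is true at $\varepsilon=0$.
- For every $a\in P$, the vectors $\tilde x$ with $a(\bar x)=a$ are independent modulo $G_{a-1}$, because this is true for large $\varepsilon$.

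By the first property, the $\tilde x$ span $\Gamma_Y$ for some $Y\in S'$. By the second, $g_P(Y)\ge m$.

Let $f(a)$ be the largest $b(x)$ over the uncovered left vertices with $a(x)\le a$, or $0$ if there are none. This function is nondecreasing. Let $\sigma$ take step $a$ of the first chain after exactly $f(a)$ steps of the second. A basis vector $y$ is charged to the later of its two steps, so it contributes to $c_P(\sigma)$ in two cases only.

- It is a right vertex with $b(y)\le f(a(y))$. It is then joined to an uncovered left vertex, so it is in the cover.
- It is a left vertex with $b(y)>f(a(y))$. It is then in the cover by the definition of $f$.

Hence $c_P(\sigma)\le m$, which proves (5).

Now use Lemma 4(c) and (4). If $P$ is the set of $U$-steps, then $g_P(Y)=d(Y,\mathcal N)$ and $c_P=c$, which gives (a). If $P$ is the set of $K$-steps, then $g_P(Y)=n-d(Y,\mathcal N)$ and $c_P(\sigma)=n-d(A,\mathcal N_\sigma)$, which gives (b). $\square$

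**Remark 3.1** Together, (a) and (b) determine $h(S',S)$ whenever $S'$ is nested and $S$ is a sum of two nested domains. For coordinate subspaces, (b) concerns partial matrices whose unknown entries form a union of two independently permuted staircases. It says that their minimal rank equals that of some triangular subpattern. This property was conjectured for chordal patterns in [1] and proved for banded patterns in [15].

**Corollary 6** *Let $S$ have the chain (2), and let $S'$ have one term, so that its chain has four steps. Then the minimum in Theorem 5(a) is attained at one of the shuffles $\sigma_0,\dots,\sigma_{k+1}$. Here $\sigma_s$ begins with the first of these four steps, ends with the fourth, and takes the other two together after $2s$ steps of (2).*

**Proof.** Each basis vector is charged to the later of its two steps. Hence interchanging adjacent steps of different chains does not increase $c$ if it moves a counted step earlier or an uncounted step later. Move the first step of $S'$ to the front and the fourth to the end. Move the third earlier until it follows the second. If the next step of (2) is a $U$-step, move it ahead of both. $\square$

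### 3.2 Domains with at most two terms

We return to (1), with $A=A_1-A_2$. For $I,J\subseteq\{1,2,3\}$, written as words, let $B_I$ be the block row of the $B_i$ with $i\in I$. Let $C_J$ be the block column of the $C_j$ with $j\in J$. Put
$$r_{I|J}=r\begin{bmatrix}A&B_I\\C_J&0\end{bmatrix}.$$
From now on, $\{i,j\}=\{2,3\}$.

**Theorem 7** *For $i=2,3$ put*
$$\varphi_i=r_{\varnothing|123}-r_{i|123},\quad \varphi'_i=r_{i|1j}-r_{23|1j},\quad \psi_i=r_{123|\varnothing}-r_{123|j},\quad \psi'_i=r_{1i|j}-r_{1i|23}.$$
*Then*
$$h(S_1,S_2)=\max_{i=2,3}\ \min\left\{\begin{array}{ll}r_{1|23}+\psi_i+\psi'_i,&\quad r_{1i|123}+\varphi_i+\psi_i+\psi'_i,\\[2pt] r_{123|1j}+\varphi_i+\varphi'_i+\psi_i,&\quad r_{23|1}+\varphi_i+\varphi'_i\end{array}\right\}. \tag{6}$$

**Proof.** Apply Theorem 5(b) to the two terms of $S_2$, numbering the members of each chain $0,\dots,4$. Consider the condition defining $\mathcal N_\sigma$ at position $(a,b)$. It is void if $a$ or $b$ is $0$ or $4$. It follows from the condition at $(1,1)$ if $a,b\le2$, and from that at $(3,3)$ if $a,b\ge2$. Only $(3,1)$ and $(1,3)$ remain, and no shuffle visits both.

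So it suffices to use two shuffles, whose spaces are the nested domains
$$\mathcal M_i=\{B_iXC_{23}+B_{23}X'C_j\},\qquad i=2,3.$$
We obtain
$$d(Y,S_2)=\max_{i=2,3}d(Y-A_2,\mathcal M_i), \tag{7}$$
which is a form of Tian's minimal rank formula [10, 11]. Maximizing over $Y\in S_1$ gives $h(S_1,S_2)=\max_ih(S_1-A_2,\mathcal M_i)$.

Now use Corollary 6 with $k=2$. Summing (3) over the counted steps gives
$$\begin{aligned}
c(\sigma_0)&=(r_{1|23}-r_{1i|23})+(r_{1i|j}-r_{123|j})+r_{123|\varnothing},\\
c(\sigma_1)&=\varphi_i+(r_{1i|123}-r_{1i|23})+(r_{1i|j}-r_{123|j})+r_{123|\varnothing},\\
c(\sigma_2)&=\varphi_i+\varphi'_i+(r_{123|1j}-r_{123|j})+r_{123|\varnothing},\\
c(\sigma_3)&=\varphi_i+\varphi'_i+r_{23|1}.
\end{aligned}$$
These are the four entries of (6). $\square$

The opposite direction needs another argument, since $S_2$ need not be nested. It involves two matrices that contain $A$ twice:
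$$M=\begin{bmatrix}A&0&B_1&B_2&0\\0&A&B_1&0&B_3\\C_{13}&0&0&0&0\\0&C_{12}&0&0&0\end{bmatrix},\qquad
M'=\begin{bmatrix}A&0&B_{13}&0\\0&A&0&B_{12}\\C_1&C_1&0&0\\C_2&0&0&0\\0&C_3&0&0\end{bmatrix}.$$

**Theorem 8** *Put $\lambda=r_{1|123}-r_{\varnothing|123}$, $\mu=r_{123|1}-r_{123|\varnothing}$, and*
$$u_i=\min\{r_{i|1j},\ r_{1i|123}-\lambda\},\qquad v_i=\min\{r_{1i|j},\ r_{123|1j}-\mu\},\qquad w_i=r_{1i|1j},$$
$$u=\min\{u_2+u_3,\ r(M)-\lambda\},\qquad v=\min\{v_2+v_3,\ r(M')-\mu\}.$$
*Then*
$$h(S_2,S_1)=\min\Big\{r_{1|23}-\lambda,\ \ r_{23|1}-\mu,\ \ u_2+v_2-w_2,\ \ u_3+v_3-w_3,\ \ \Big\lfloor\frac{u+v-w_2-w_3}{2}\Big\rfloor\Big\}. \tag{8}$$

**Proof.** *Step 1: reduction to subspaces.* Consider the solutions $(z,\xi_1,\xi_2,\xi_3)$ of
$$Az+B_1\xi_1+B_2\xi_2+B_3\xi_3=0.$$
Let $\Omega_{I|J}$ consist of those with $\xi_s=0$ for $s\notin I$ and $C_Jz=0$. Then
$$\dim\Omega_{I|J}=n+\sum_{s\in I}p_s-r_{I|J}. \tag{9}$$
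Put $E_i=\mathbb C^{p_i}\oplus\mathbb C^{q_i}$, $E=E_2\oplus E_3$ and $q=q_2+q_3$. Let $\pi_i:E\to E_i$ and $\eta_i:E\to\mathbb C^{q_i}$ be the projections. Let $\pi$ send a solution to $((\xi_2,C_2z),(\xi_3,C_3z))\in E$, and define the flag
$$F_1=\pi\Omega_{23|1}\ \subseteq\ F_2=\pi\Omega_{123|1}\ \subseteq\ F_3=\pi\Omega_{123|\varnothing}.$$

Let $Y=A+B_2X_2C_2+B_3X_3C_3$. Let $\Gamma_i\subseteq E_i$ be the graph of $X_i$, and put $\Gamma=\Gamma_2\oplus\Gamma_3$. By Lemma 4(c), the quantity to be maximized is
$$d=r\begin{bmatrix}Y\\C_1\end{bmatrix}-r\begin{bmatrix}Y&B_1\\C_1&0\end{bmatrix}+r\begin{bmatrix}Y&B_1\end{bmatrix}.$$
Setting $\xi_i=X_iC_iz$ and applying $\pi$ maps the kernels of these three matrices onto $\Gamma\cap F_1$, $\Gamma\cap F_2$ and $\Gamma\cap F_3$. The kernels of these maps are $\Omega_{\varnothing|123}$, $\Omega_{1|123}$ and $\Omega_{1|23}$. Hence $d=d_0+g_1+g_2$, where
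$$d_0=r_{1|23}-q-\lambda,\qquad g_1=\dim\frac{\Gamma\cap F_2}{\Gamma\cap F_1},\qquad g_2=\dim\frac{\Gamma+F_3}{F_3}.$$

We use the following dimensions.

- $\alpha_i=\dim\eta_i(F_2\cap E_i)$ and $\beta_i=\dim\eta_iF_2$.
- $\rho_i$, $\rho_{23}$, $\rho$ are the dimensions of the images in $F_2/F_1$ of $F_2\cap E_i$, of $(F_2\cap E_2)+(F_2\cap E_3)$, and of $F_2$.
- $\delta$, $e_i$, $e$ are the dimensions of the images in $E/F_3$ of $\pi_2F_2$, of $E_i$, and of $E$.

*Step 2: an integer program.* We claim that the maximum of $g_1+g_2$ equals the maximum of
$$\Phi=\min\{q,\ \ q+\delta-n_0,\ \ e_2+q_3+n_2,\ \ e_3+q_2+n_3,\ \ e+n_0+n_2+n_3\}$$
over the nonnegative integers satisfying
$$n_i\le\min\{\alpha_i,\rho_i\},\qquad n_0+n_i\le\beta_i,\qquad n_2+n_3\le\rho_{23},\qquad n_0+n_2+n_3\le\rho. \tag{10}$$

Given such integers, put $m_i=q_i-n_0-n_i\ge0$. Choose generically $n_i$ vectors in $F_2\cap E_i$, then $n_0$ vectors in $F_2$, and $m_i$ vectors in $E_i$. Let $\Gamma_i$ be spanned by the $E_i$-components of all these vectors. By Lemma 2 and (10), $\eta_i$ maps $\Gamma_i$ bijectively onto $\mathbb C^{q_i}$, so $\Gamma_i$ is a graph. For the same reason, the vectors chosen in $F_2$ are independent modulo $F_1$. Thus $g_1\ge n_0+n_2+n_3$.

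Modulo $F_3$, the space $\Gamma$ is spanned by $n_0$ vectors of $\pi_2F_2$ and $m_i$ vectors of each $E_i$. Moreover, $\pi_2F_2\subseteq E_2\cap(E_3+F_3)$. Lemma 2 gives
$$g_2=\min\{n_0+m_2+m_3,\ \ \delta+m_2+m_3,\ \ e_2+m_3,\ \ e_3+m_2,\ \ e\}. \tag{11}$$
The right side is $\Phi-n_0-n_2-n_3$, so $g_1+g_2\ge\Phi$.

Conversely, take any $\Gamma$ and put $\Lambda_i=\Gamma_i\cap F_2$. Choose $n_2$ vectors of $\Lambda_2$ and $n_3$ vectors of $\Lambda_3$ that form a basis of $\Lambda_2+\Lambda_3$ modulo $F_1$. Extend them by $n_0$ vectors to a basis of $\Gamma\cap F_2$ modulo $F_1$. Then $g_1=n_0+n_2+n_3$.

If $x\in\Gamma\cap F_2$ and $\pi_ix\in\Lambda_i$, then $x\in\Lambda_2+\Lambda_3$. So the $E_i$-components of the last $n_0$ vectors are independent modulo $\Lambda_i$. Since $\eta_i$ is injective on $\Gamma_i$, the inequalities (10) follow. Complete the resulting $n_0+n_i$ vectors to a basis of $\Gamma_i$. This presents $\Gamma$ by a choice of the kind made above, though perhaps not a generic one. Hence $g_2$ is at most the right side of (11), and the claim is proved.

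*Step 3: solution of the program.* Put $a_i=\min\{\alpha_i,\rho_i\}$ and $c_i=\min\{e_i+q_j,\ e+\beta_j\}$. We determine the integers $g$ for which (10) and $\Phi\ge g$ can both hold.

The bounds on $n_0$ are
$$\max\{0,\ g-e-n_2-n_3\}\le n_0\le\min\{q+\delta-g,\ \beta_2-n_2,\ \beta_3-n_3,\ \rho-n_2-n_3\}.$$
The other constraints make the right side nonnegative. Eliminating $n_0$ leaves
$$g\le q,\qquad g\le e+\rho,\qquad \max\{0,g-c_i\}\le n_i\le a_i,\qquad 2g-e-q-\delta\le n_2+n_3\le\rho_{23}.$$
If $g\le a_i+c_i$ for both $i$, the sum $n_2+n_3$ takes every integer value from $\sum_i\max\{0,g-c_i\}$ to $a_2+a_3$. Also $0\le a_i\le\rho_{23}$. Therefore the largest admissible $g$ is
$$\min\Big\{q,\ e+\rho,\ a_2+c_2,\ a_3+c_3,\ \Big\lfloor\frac{\min\{a_2+a_3,\rho_{23}\}+\min\{c_2+c_3,e+q+\delta\}}2\Big\rfloor\Big\}. \tag{12}$$

*Step 4: the parameters as ranks.* We have $F_2\cap E_i=\pi\Omega_{1i|1j}$ and $F_3\cap E_i=\pi\Omega_{1i|j}$. By (9),
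$$\alpha_i=r_{1i|123}-w_i,\qquad \beta_i=r_{123|1i}-r_{123|1},$$
$$e_i=q_i+r_{1i|j}-r_{1|23},\qquad e=q+r_{123|\varnothing}-r_{1|23}.$$
The coordinate $\xi_1$ identifies $F_2/F_1$ with $\xi_1(\Omega_{123|1})/\xi_1(\Omega_{1|123})$, and $\dim\xi_1(\Omega_{1|123})=p_1-\lambda$. Hence
$$\rho_i=\lambda+r_{i|1j}-w_i,\qquad \rho=\lambda+r_{23|1}-r_{123|1}.$$

On $\Omega_{12|13}\oplus\Omega_{13|12}$, the difference of the two $\xi_1$-coordinates has kernel isomorphic to $\ker M$. Its image therefore has dimension $p_1+r(M)-w_2-w_3$, and
$$\rho_{23}=\lambda+r(M)-w_2-w_3.$$

Finally, $\delta$ is the codimension in $\Omega_{123|1}$ of $\Omega^\circ=\{\omega\in\Omega_{123|1}:\pi_2\pi\omega\in F_3\}$. The kernel of $M'$ consists of the pairs in $\Omega_{13|2}\oplus\Omega_{12|3}$ whose sum lies in $\Omega_{123|1}$. Summation maps it onto $\Omega^\circ$, with kernel isomorphic to $\Omega_{1|23}$. Thus
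$$\delta=r(M')-r_{123|1}-r_{1|23}.$$

These values give $a_i=u_i-w_i+\lambda$ and $c_i=v_i+q-r_{1|23}$. The two inner minima in (12) become $u-w_2-w_3+2\lambda$ and $v+2(q-r_{1|23})$. Adding $d_0$ to (12) gives (8). $\square$

**Remark 3.2** The rounding in (8) is essential. With $m\times m$ blocks, take
$$S_1=\left\{\begin{bmatrix}0&0&0\\0&0&*\\0&0&*\end{bmatrix}\right\},\qquad S_2=\left\{\begin{bmatrix}X_2&X_3&I\\X_2&0&0\\I&I&0\end{bmatrix}\right\}.$$
Here $\lambda=2m$, $\mu=m$, $u_i=v_i=4m$, $w_i=5m$ and $r(M)=r(M')=9m$. The first four entries of (8) equal $3m$, so
$$h(S_2,S_1)=\lfloor5m/2\rfloor.$$
For $m=2$, the value $5$ is attained at the matrix units $X_2=E_{11}$, $X_3=E_{12}$. All sizes and block ranks in this family are proportional to $m$. Hence no expression formed from them by linear combinations, maxima and minima alone can equal $h(S_2,S_1)$. Halves have appeared before in pure minimization problems [4, 17].

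The method of Step 2 extends to any nested target, with chain $(U_t,K_t)$ and space $\mathcal N$. Keep $E$, $\pi_i$ and $\eta_i$, and now put
$$F_t=\{((\xi_2,C_2z),(\xi_3,C_3z)):z\in K_t,\ Az+B_2\xi_2+B_3\xi_3\in U_t\}.$$
Let $d_*$ be the growth of $\dim\{z\in K_t\cap\ker C_{23}:Az\in U_t\}$ over the $U$-steps. Write $[x]_t$ for the class of $x\in F_t$ in $F_t/F_{t-1}$.

We define *types* $\tau$ by the following table, in which $s$ and $t$ are $U$-steps. Each type has a subspace, some linear maps called tests, and a weight.

| Subspace $T_\tau$ | Tests | Weight $\omega_\tau$ |
|---|---|---|
| $E_i\cap F_t$ | $\eta_ix,\ [x]_t$ | 1 |
| $F_t$ | $\eta_2x,\ \eta_3x,\ [x]_t$ | 1 |
| $\{x\in F_s:\pi_2x\in F_t\}$, $s<t$ | $\eta_2x,\ \eta_3x,\ [x]_s,\ [\pi_2x]_t$ | 2 |

**Theorem 9** *For $S'=\{A+B_2X_2C_2+B_3X_3C_3\}$,*
$$h(S',\mathcal N)=d_*+\max\sum_\tau\omega_\tau n_\tau.$$
*The maximum is over nonnegative integers with the following property. For each test space ($\mathbb C^{q_2}$, $\mathbb C^{q_3}$ or $F_t/F_{t-1}$) and each set $\Theta$ of types tested there, $\sum_{\tau\in\Theta}n_\tau$ is at most the dimension of the sum of the images of the $T_\tau$, $\tau\in\Theta$.*

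**Proof.** As in Step 1, the space $\{z\in K_t:Yz\in U_t\}$ maps onto $\Gamma\cap F_t$, and the kernel is the space used to define $d_*$. So $d(Y,\mathcal N)-d_*$ is the growth of $\dim(\Gamma\cap F_t)$ over the $U$-steps.

Call a family with $n_\tau$ vectors from each $T_\tau$ *good* if its values in each test space are independent. By Lemma 2, a good family exists exactly when the stated inequalities hold.

The tests $\eta_i$ ensure that the $E_i$-components of a good family lie in a graph $\Gamma_i$. For the resulting $\Gamma$, the other tests show that the growth is at least the total weight.

Conversely, apply Lemma 3 to the flag induced on $\Gamma_2\oplus\Gamma_3$. Keep the basis vectors that enter at $U$-steps. If both members of a pair are kept, record them as one vector of the third kind. This gives a good family whose weight is the growth. $\square$

Combining Theorem 9 with (7), where each chain has three $U$-steps, gives the following.

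**Corollary 10** *The Hausdorff distance between any two domains with at most two terms each is the largest of four values given by Theorem 9. Each of the four integer programs has 12 variables, whatever the sizes of the matrices.*

### 3.3 Approximate and exact inclusion

For affine subspaces $S,S'$ of $\mathbb C^{l\times n}$, put
$$\nu(S',S)=\min\{\dim U+\operatorname{codim}K:\ S'\subseteq S+T(U,K)\}.$$
Thus $\nu$ is the least number of rows and columns, in suitable bases, that must be made free to obtain an exact inclusion. Clearly $h\le\nu$.

When $S$ is a point, part (a) below is the familiar bound from [2, 3]. Its proof is a relative form of the tangent-space argument behind that bound.

**Theorem 11** *(a) For any affine subspaces $S,S'$, we have $\nu(S',S)\le2h(S',S)$.*

*(b) If $S'$ is a one-term domain and $S$ is nested, then $\nu(S',S)=h(S',S)$.*

**Proof.** (a) Translate so that $S$ is linear. Let $\varpi$ be the quotient map modulo $S$, and let $\Lambda$ be the linear span of $\varpi(S')$. Put
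$$V=\{Z:r(Z)\le h(S',S),\ \varpi Z\in\Lambda\}.$$
Then $\varpi(V)$ contains all scalar multiples of elements of $\varpi(S')$, and hence a dense open subset of $\Lambda$.

Split $V$ into finitely many smooth pieces on which the rank is constant. By Sard's theorem, $\varpi$ maps the tangent space of some piece, at some point $Z_0$, onto $\Lambda$. Tangent vectors to a set of constant rank lie in $T(\mathcal R(Z_0),\ker Z_0)$. So $S'\subseteq S+T(\mathcal R(Z_0),\ker Z_0)$, and $\nu\le2r(Z_0)\le 2h$.

(b) Use the notation of Section 3.1. Let $\sigma$ be any shuffle that begins with the first step of $S'$ and ends with its fourth. We show by induction on $n$ that there are $U,K$ with $\dim U+\operatorname{codim}K\le c(\sigma)$ and
$$K\cap K_t\subseteq K'_t,\qquad A(K\cap K_t)+U'_t\subseteq U+U_t\qquad\text{for all }t. \tag{13}$$
By Lemma 4(a), conditions (13) imply $S'\subseteq S+T(U,K)$. Corollary 6 then finishes the proof.

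Put $R_t=A(K_t\cap K'_t)+U'_t$ and $D_t=\{z\in K_t:Az\in U_t+U'_t\}$. At a $U$-step, the increment of $\dim(G\cap G')$ is the dimension of the image of $R_t\cap U_t$ in $U_t/U_{t-1}$. At a $K'$-step, it is the dimension of the image of $D_t\cap K'_t$ in $K'_t/K'_{t-1}$. These increments add up to $c(\sigma)$.

If $K_t\subseteq K'_t$ for all $t$, take $K=\mathbb C^n$ and obtain $U$ from Lemma 4(b).

Otherwise, choose $z\in K_t\setminus K'_t$. Restricting $A$ and all the $K_t,K'_t$ to a hyperplane $H$ increases none of the increments. By induction, it suffices to find $H$ that lowers one of them. The vector $z$ enters $K'$ at the third step of $S'$. Let $s>t$ be the position of this step in $\sigma$.

If $z\in D_s$, take $H\supseteq K'_{s-1}$ with $z\notin H$. This lowers the increment at $s$.

If $z\notin D_s$, let $s'>s$ be the first index with $Az\in U_{s'}+U'_{s'}$. The only $U'$-step after $s$ is the last step, and $U=\mathbb C^l$ before it. So $s'$ is a $U$-step. Choose a functional $\theta$ that vanishes on $U_{s'-1}+U'_{s'}$ and has $\theta(Az)\ne0$. Write $Az=y+y'$ with $y\in U_{s'}$ and $y'\in U'_{s'}$. Then $y\in R_{s'}\cap U_{s'}$ and $\theta(y)\ne0$. After restriction to $H=\ker(\theta A)$, the space $R_{s'}$ lies in $\ker\theta$. This lowers the increment at $s'$. $\square$

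**Remark 3.3** The factor 2 is attained in both directions for pairs of the form (1). For
$$S_1=\left\{\begin{bmatrix}0&0\\0&*\end{bmatrix}\right\},\qquad S_2=\left\{\begin{bmatrix}1&*\\ *&0\end{bmatrix}\right\},$$
we have $h(S_2,S_1)=1$ and $\nu(S_2,S_1)=2$. For
$$S_1=\mathbb C^{3\times3},\qquad S_2=\left\{\begin{bmatrix}0&0&*\\ *&*&0\\ *&*&0\end{bmatrix}\right\},$$
we have $h(S_1,S_2)=1$ and $\nu(S_1,S_2)=2$. In each case, the entries to be corrected form a row and a column of length two. They always have a completion of rank at most one, but neither stays in a fixed line.

## 4 Conclusion

Formulas (6) and (8) determine the Hausdorff rank distance between the domains (1) from ranks of block matrices in their coefficients. For two two-term domains we obtained integer programs of fixed size, but did not reduce them to a closed formula. For nested domains, Theorem 5 allows any number of terms.

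Some restriction on the terms is to be expected. For an $l\times n$ matrix $Y$, the distance from $\begin{bmatrix}Y&I_l\\I_n&0\end{bmatrix}$ to the matrices supported on the lower right block is $l+n-r(Y)$. So computing $h$ with a one-term target already contains the minimal rank completion problem, which is NP-hard when the number of terms is unbounded [9].
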